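\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}

\title{An Exact Criterion for Minimum-Norm Selection by Tikhonov-Regularized Second-Order Primal-Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the second-order primal-dual system of Zhang and Zhang for convex-concave bilinear saddle point problems, with damping $\alpha(t)$, time scaling $\beta(t)$, extrapolation $\theta t$ and Tikhonov parameter $\epsilon(t)$. In Hilbert spaces, and with no hypothesis on the regularized saddle path, we prove strong convergence to the minimum-norm saddle point together with little-$o$ rates for the gap and the velocity. We then show that our conditions are exact when $\beta(t)=t^\gamma$ with $\gamma>-2$, $t\alpha(t)$ is bounded, $\alpha+t\dot\alpha\le t\beta\epsilon$ and $\theta(2t\alpha(t)+\gamma)\ge3$. In this case the minimum-norm saddle point is selected for all continuously differentiable convex data if and only if
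\[
\int^{+\infty}t^{\gamma+1}\epsilon(t)\dd t=+\infty
\quad\text{and}\quad
t^{-1/\theta}\int_{t_0}^t\tau^{1/\theta-1}\epsilon(\tau)\dd\tau=\cO\big(\epsilon(t)+t^{-\gamma-2}\big).
\]
If the second condition fails, a problem in three variables has an unbounded trajectory. In particular, for damping $\alpha/t$ with $\alpha>3$, $\beta\equiv1$ and $\epsilon(t)=\epsilon_0/t^2$, selection holds for $1/(\alpha-1)<\theta<1/2$ and fails at $\theta=1/2$.
\end{abstract}

\noindent\textbf{Keywords:} saddle point problems, inertial primal-dual dynamics, Tikhonov regularization, minimum-norm solution, necessary and sufficient conditions

\section{Introduction}\label{sec1}

Second-order differential equations are a standard model for accelerated optimization methods. When a problem has many solutions, a vanishing Tikhonov term is added to steer the trajectory to the one of least norm. We ask for which coefficients this succeeds in the primal-dual setting.

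For the minimization of a convex function $f$, the basic system is
\begin{equation}\label{avd}
\ddot x(t)+\alpha(t)\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
\end{equation}
With $\alpha(t)=\alpha/t$ and $\epsilon\equiv0$, it is the model of Nesterov's method due to Su et al.~\cite{SBC}. For constant damping, Attouch and Czarnecki \cite{AC} proved minimum-norm selection when $\int\epsilon=+\infty$. For damping $\alpha/t$, Attouch et al.~\cite{ACR} obtained it along a sequence of times. L\'aszl\'o \cite{La} proved full convergence for $\alpha(t)=\alpha/t^d$ and $\epsilon(t)=\epsilon_0/t^r$ with $0<d<1$ and $r<d+1$. Recently, Li et al.~\cite{LHX} reached $r=d+1$, including the case $d=1$, $\alpha>3$.

For linearly constrained problems, Zhu et al.~\cite{ZHF} regularized the primal equation of an inertial primal-dual system. Li and Xiao \cite{LX1} proved selection of the primal solution for a mixed-order system in finite dimension, up to the critical order $\epsilon_0/t^2$.

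Our subject is the bilinear saddle point problem
\begin{equation}\label{prob}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \cL(x,y):=f(x)+\langle Kx,y\rangle-g(y)
\end{equation}
and the following system, introduced by Zhang and Zhang \cite{ZZ}:
\begin{equation}\label{GTRD}\tag{GTRD}
\begin{cases}
\ddot x+\alpha(t)\dot x+\beta(t)\big(\nabla f(x)+K^*(y+\theta t\dot y)+\epsilon(t)x\big)=0,\\
\ddot y+\alpha(t)\dot y+\beta(t)\big(\nabla g(y)-K(x+\theta t\dot x)+\epsilon(t)y\big)=0.
\end{cases}
\end{equation}
Its unregularized version was analyzed by Zeng et al.~\cite{ZDC}, He et al.~\cite{HHF}, and He and Fang \cite{HF}. Sun et al.~\cite{SHL1} treated a slowly damped regularized variant under a localization hypothesis on the trajectory. Systems with additional Hessian-driven damping are studied in \cite{SHL2,ZZ2,LX2}. Among these, Li and Xiao \cite{LX2} obtain selection and an $o(t^{-2})$ gap for $\alpha(t)=\alpha/t$, $\epsilon(t)=\epsilon_0/t^2$ and $1/(\alpha-1)<\theta<1/2$. Their system contains the time derivative of the whole saddle operator, and their proof uses the resulting decay of the residual.

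The closest earlier result is \cite[Theorem 4.1]{ZZ}. It gives selection for \eqref{GTRD} in finite dimension, for Lipschitz gradients, under three compatibility inequalities, the growth condition $t^2\beta(t)\epsilon(t)\to+\infty$, and a condition on the motion of the regularized saddle path. That path is unknown in general, so \cite[Proposition 4.2]{ZZ} supplies a test in terms of the coefficients. For $\beta(t)=t^\gamma$ this test excludes every power $\epsilon(t)=\epsilon_0/t^r$, as we show in Proposition~\ref{compare}.

Our contributions are the following.
\begin{itemize}
\item[(1)] For general time-dependent coefficients, Theorem~\ref{suff} gives selection and little-$o$ rates. It needs no path-motion condition, no finite dimension and no Lipschitz continuity, and it replaces $t^2\beta\epsilon\to+\infty$ by $\int t\beta\epsilon=+\infty$. The new hypothesis is an explicit condition \eqref{M} on the coefficients.
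\item[(2)] For power time scaling and a wide class of damping functions, Theorem~\ref{exact} shows that these conditions are necessary and sufficient. It covers every nonincreasing $\epsilon$ of class $\mathcal C^1$ and extends beyond the parameter region of \cite{ZZ}.
\item[(3)] The criterion reveals an obstruction caused by the coupling. With $\theta=1/2$, $\beta\equiv1$ and $\epsilon(t)=\epsilon_0/t^2$, trajectories can be unbounded for every damping $\alpha/t$ with $\alpha\ge3$. For $\alpha>3$, the same coefficients give strong convergence in \eqref{avd} by \cite{LHX}.
\end{itemize}

The energy attached to one reference point is the usual one \cite{ZDC,HHF,ZZ}. Estimating the distance to the minimum-norm solution directly, without tracking the regularized path, is an approach found in \cite{CPS,LX1,LHX,LX2}. The new devices are a second, frozen reference point with weight proportional to $\epsilon(t)$, and a lower bound on the constraint violation that drives the counterexamples.

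Section~\ref{sec2} fixes the setting and rescales time. Section~\ref{sec3} proves strong convergence, and Section~\ref{sec4} proves necessity. Section~\ref{sec5} treats particular coefficients, and Section~\ref{sec6} concludes.

\section{Preliminaries and Time Rescaling}\label{sec2}

\subsection{Saddle Points and Conditions on the Coefficients}

The following assumption is in force everywhere.

\begin{assumption}\label{ass}
\emph{(i)} $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $f\colon\mathcal X\to\R$ and $g\colon\mathcal Y\to\R$ are convex and of class $\mathcal C^1$, and $K\colon\mathcal X\to\mathcal Y$ is bounded and linear. The set $\Omega$ of saddle points of $\cL$ is nonempty.

\emph{(ii)} $\theta,t_0>0$, the functions $\alpha,\beta,\epsilon\colon[t_0,+\infty)\to(0,+\infty)$ are of class $\mathcal C^1$, and $\epsilon$ is nonincreasing with limit $0$.
\end{assumption}

A \emph{trajectory} is a $\mathcal C^2$ solution of \eqref{GTRD} on $[t_0,+\infty)$. If the gradients are Lipschitz continuous, Cauchy data at any time determine a unique trajectory. If the spaces are finite-dimensional and the gradients are bounded, a trajectory with given Cauchy data exists by Peano's theorem and Gr\"onwall's inequality.

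Write $z=(x,y)$, $F(z)=f(x)+g(y)$ and $Sz=(K^*y,-Kx)$. The operator $S$ is skew-adjoint. Hence $\nabla F+S$ is monotone and continuous, so it is maximally monotone, and its zero set $\Omega$ is closed and convex. We put $p:=\operatorname{Proj}_\Omega0$.

\begin{definition}
The coefficients $(\alpha,\beta,\epsilon,\theta)$ have the \emph{selection property} if, for every problem satisfying Assumption~\ref{ass}(i), every trajectory converges strongly to $p$.
\end{definition}

For an arbitrary point $q=(q_x,q_y)$, define
\begin{gather*}
\Delta_q(z):=\cL(x,q_y)-\cL(q_x,y)=F(z)-F(q)+\langle Sq,z\rangle,\\
N_q(z):=\tfrac12\|z-q\|^2,\qquad h_q(z):=\tfrac12\big(\|z\|^2-\|q\|^2\big).
\end{gather*}
For $q\in\Omega$, the function $\Delta_q\ge0$ is the primal-dual gap, and it equals $\Delta_p$. Indeed, $\Delta_p(q)=-\Delta_q(p)$ forces $\Delta_p(q)=0$. So $q$ minimizes both functions, and their affine difference has zero value and zero gradient at $q$.

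\begin{lemma}\label{anchor}
For every $\eta>0$ there are $\lambda>0$ and $q\in\mathcal X\times\mathcal Y$ such that the function $H:=h_p+\lambda^{-1}\Delta_q+2\eta$ satisfies
\[
H(z)\ge N_q(z)+\eta\ge\tfrac12N_p(z)\qquad\text{for all }z .
\]
\end{lemma}

\begin{proof}
Let $z_\lambda$ be the unique solution of $\nabla F(z_\lambda)+Sz_\lambda+\lambda z_\lambda=0$. By \cite[Theorem 23.44]{BC}, $z_\lambda\to p$ strongly as $\lambda\downarrow0$. Choose $q=z_\lambda$ with $\|p\|^2-\|q\|^2\le2\eta$ and $\|p-q\|^2\le2\eta$. Convexity gives
\[
\Delta_q(z)\ge\langle\nabla F(q)+Sq,z-q\rangle=-\lambda\langle q,z-q\rangle=\lambda\big(N_q(z)-h_q(z)\big).
\]
Since $h_p\ge h_q-\eta$, the first inequality follows. The second follows from $N_p\le2N_q+\|p-q\|^2$.
\end{proof}

Let $\nu\in\R$ and $\mu(t):=1+t\alpha(t)+t^2\beta(t)\epsilon(t)$. We use three conditions:
\begin{gather}
2\Big(t\alpha(t)-1-\frac1\theta\Big)\ge\nu,\qquad
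\frac1\theta-2-\frac{t\dot\beta(t)}{\beta(t)}\ge\nu,\qquad
\alpha(t)+t\dot\alpha(t)\le t\beta(t)\epsilon(t),
\tag{$\mathcal C_\nu$}\label{C}\\
\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\dd t=+\infty,
\tag{$\mathcal D$}\label{D}\\
\max_{t_0\le\tau\le t}\tau\alpha(\tau)+t^{-\nu}\int_{t_0}^t\tau^{\nu+1}\beta(\tau)\epsilon(\tau)\dd\tau=\cO(\mu(t)).
\tag{$\mathcal M_\nu$}\label{M}
\end{gather}
The inequalities in \eqref{C} are required for all $t\ge t_0$. For $\nu=0$ they are the non-strict conditions $(\mathcal K_1)$--$(\mathcal K_3)$ of \cite{ZZ}, and for $\nu<0$ they are weaker. Condition \eqref{M} says that past values of the coefficients do not dominate their present values.

\subsection{The Rescaled System and an Energy Inequality}

Put $t=t_0e^{\theta s}$ and let a prime denote $\mathrm d/\mathrm ds=\theta t\,\mathrm d/\mathrm dt$. A similar change of time is used in \cite{LX1}. We keep the names $z$ and $\epsilon$ for the corresponding functions of $s\ge0$, and set
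\[
a:=\theta t\alpha(t)-\theta-1,\qquad b:=\theta^2t^2\beta(t),\qquad c:=b\epsilon,\qquad\kappa:=\theta\nu .
\]
Then \eqref{GTRD} becomes
\begin{equation}\label{sys}
z''+(1+a)z'+b\big(\nabla F(z)+S(z+z')\big)+cz=0,
\end{equation}
and \eqref{C} becomes
\begin{equation}\label{Cs}
2a\ge\kappa,\qquad b'\le(1-\kappa)b,\qquad a'\le c .
\end{equation}
Since $\epsilon$ is nonincreasing, \eqref{Cs} also gives $c'\le(1-\kappa)c$. Define
\begin{gather*}
k:=\max\{-\kappa,0\},\qquad n:=1+a+k,\qquad m:=n+c,\\
n^*(s):=\max_{[0,s]}n,\qquad J(s):=\int_0^se^{-\kappa(s-u)}c(u)\dd u .
\end{gather*}
Under \eqref{Cs} we have $n\ge1+|\kappa|/2$. Thus $n$ is comparable to $1+t\alpha(t)$, and $m$ is comparable to $\mu(t)$. Condition \eqref{D} means $\int_0^\infty c=+\infty$, and \eqref{M} means that, for some $C_0\ge1$,
\begin{equation}\label{Ms}
n^*+J\le C_0m\qquad\text{on }[0,+\infty).
\end{equation}

From now on $\Delta_q$, $N_q$, $h_q$ and $H$ are evaluated along a solution of \eqref{sys}. For $\ell\in\R$ set
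\begin{equation}\label{WE}
\begin{aligned}
W_q&:=\tfrac12\|z+z'-q\|^2+(a+\ell)N_q=\tfrac12\|z'\|^2+N_q'+(1+a+\ell)N_q,\\
E_q&:=b\Delta_q+ch_q+W_q .
\end{aligned}
\end{equation}
It is essential below that $q$ need not be a saddle point.

\begin{lemma}\label{energy}
For every $q\in\mathcal X\times\mathcal Y$ and every $\ell\in\R$,
\[
E_q'\le(b'-b)\Delta_q+(c'-c)h_q-(c-a')N_q-a\|z'\|^2+\ell N_q' .
\]
\end{lemma}

\begin{proof}
Let $w=z+z'$, so that $w'=-az'-b(\nabla F(z)+Sw)-cz$. Since $\langle Sw,w-q\rangle=\langle Sq,w-q\rangle$,
\[
\langle w',w-q\rangle=-a\|z'\|^2-aN_q'-b\langle\nabla F(z)+Sq,w-q\rangle-c\langle z,w-q\rangle .
\]
By convexity, $\langle\nabla F(z)+Sq,w-q\rangle\ge\Delta_q'+\Delta_q$. Also, $\langle z,w-q\rangle=h_q'+h_q+N_q$. Adding the derivative of $b\Delta_q+ch_q+(a+\ell)N_q$ gives the claim.
\end{proof}

\section{Strong Convergence of Trajectories}\label{sec3}

The gap $\Delta_p$ can vanish outside $\Omega$, so its decay alone does not locate the trajectory. We therefore add to $E_p$ a small multiple of a second energy.

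In this section $\ell=k$. Fix $\eta>0$, take $\lambda$, $q$ and $H$ from Lemma~\ref{anchor}, and put $\chi:=\epsilon/\lambda$. Our Lyapunov function is
\[
V:=E_p+\chi E_q+2\eta c+\tfrac12\|q\|^2\chi c .
\]
Since $\chi b=c/\lambda$, it can be written as
\begin{equation}\label{V}
V=P+W_p+\chi W_q,\qquad P:=b\Delta_p+cH+\tfrac12\chi c\|z\|^2 .
\end{equation}
Under \eqref{Cs}, all terms in \eqref{V} are nonnegative, and Lemma~\ref{anchor} gives
\begin{equation}\label{Vlow}
V\ge b\Delta_p+\tfrac12\|z+z'-p\|^2+\big(\tfrac c2+n-1\big)N_p .
\end{equation}

\begin{lemma}\label{dissip}
Suppose that \eqref{C} holds. Define $\rho:=\kappa$ if $\kappa\le0$, and $\rho:=\kappa\big(1+2\sqrt{n/c}\big)^{-2}$ if $\kappa>0$. Then $V'+\rho V\le3\eta c$ for all large $s$.
\end{lemma}

\begin{proof}
Take $s$ so large that $\chi\le1$ and $\chi\|q\|^2\le2\eta$. For $v\in\{p,q\}$, put $D_v:=W_v$ if $\kappa\le0$, and $D_v:=\frac12\|z'\|^2$ if $\kappa>0$. By $2a\ge\kappa$ and \eqref{WE}, in both cases
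\[
-a\|z'\|^2+kN_v'\le-\kappa D_v .
\]
Apply Lemma~\ref{energy} at $p$ and at $q$, and discard the nonpositive terms $\chi'W_q$ and $-(c-a')(N_p+\chi N_q)$. This gives
\begin{align*}
V'\le{}&(b'-b)\Delta_p+(c'-c)H+\tfrac12\big((\chi c)'-\chi c\big)\|z\|^2\\
&-\kappa(D_p+\chi D_q)+2\eta c+\tfrac12\|q\|^2\chi c .
\end{align*}
Each of the functions $\varphi=b,\,c,\,\chi c$ satisfies $\varphi'-\varphi\le-\kappa\varphi$. Hence
\[
V'\le-\kappa Q+3\eta c,\qquad Q:=P+D_p+\chi D_q .
\]
If $\kappa\le0$, then $Q=V$ and we are done.

If $\kappa>0$, put $\zeta:=\sqrt{n/c}$. Young's inequality gives $W_v\le(1+\zeta)D_v+(n+1/\zeta)N_v$, and Lemma~\ref{anchor} gives $N_p+\chi N_q\le3H\le3P/c$. Since $n\ge1$, we have $(n+1/\zeta)/c\le\zeta^2+\zeta$. Therefore
\[
V\le(1+3\zeta+3\zeta^2)Q\le(1+2\zeta)^2Q,
\]
that is, $\rho V\le\kappa Q$.
\end{proof}

\begin{lemma}\label{scalar}
Suppose that \eqref{C}, \eqref{D} and \eqref{M} hold. Then $\limsup_{s\to\infty}V/m\le C_1\eta$, where $C_1$ depends only on the coefficients and $\nu$. If $\kappa\le0$, then also $m\to+\infty$.
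\end{lemma}

\begin{proof}
\textbf{Case 1: $\kappa\le0$.}
We claim that $e^{\kappa s}J(s)=\int_0^se^{\kappa u}c(u)\dd u\to+\infty$. For $\kappa=0$ this is \eqref{D}. Let $\kappa<0$ and suppose that $e^{\kappa s}c$ is integrable. Since $n(s)\le n(0)+\int_0^sc$, Fubini's theorem shows that $e^{\kappa s}m$ is integrable. By \eqref{Ms}, so is the positive increasing function $e^{\kappa s}J$, which is absurd.

The claim and \eqref{Ms} give $e^{-\kappa s}=o(m)$, and in particular $m\to+\infty$. Integrating the inequality of Lemma~\ref{dissip}, we get
\[
V\le\cO(e^{-\kappa s})+3\eta J\le(3C_0\eta+o(1))\,m .
\]

\textbf{Case 2: $\kappa>0$.}
The inequalities $(1+2\zeta)^2\le5(1+\zeta^2)$ and $1-(1+2\zeta)^{-2}\le4\zeta$ give
\begin{equation}\label{rho}
\rho\ge\frac{\kappa c}{5m},\qquad\kappa-\rho\le4\kappa\sqrt{n/c}.
\end{equation}
By \eqref{Cs}, $m\le M:=m(0)+2\int_0^sc$. Thus $\rho\ge\kappa M'/(10M)$, and \eqref{D} implies $\int_0^\infty\rho=+\infty$.

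Choose $B\ge2C_0$ so large that $8\kappa C_0\sqrt{2C_0/B}\le\frac12$, and let $U:=\max\{J,Bn^*\}$. This function is locally Lipschitz. We show that
\begin{equation}\label{super}
U'+\rho U\ge\delta c\quad\text{for almost every }s\ge1,\qquad\delta:=\min\{\tfrac12,\tfrac{\kappa}{15}\}.
\end{equation}
On the open set $\{J>Bn^*\}$, inequality \eqref{Ms} gives $Bn\le C_0(n+c)$. Hence $n/c\le2C_0/B\le1$ and $J\le2C_0c$ there. Using $J'=c-\kappa J$ and \eqref{rho}, we obtain
\[
U'+\rho U=c-(\kappa-\rho)J\ge c/2 .
\]
On the complement, $U'=B(n^*)'\ge0$ almost everywhere. Since $e^{-(1-\kappa)s}c$ is nonincreasing, $J\ge(1-e^{-s})c\ge c/2$ for $s\ge1$. Thus $m\le n^*+2J\le3U$, and \eqref{rho} gives $\rho U\ge\kappa c/15$. This proves \eqref{super}.

By \eqref{super} and Lemma~\ref{dissip}, the function $Y:=V-3\eta U/\delta$ satisfies $Y'\le-\rho Y$ for almost every large $s$. Hence $\limsup Y\le0$. Since $U\le BC_0m$ and $m\ge1$, the lemma follows with $C_1=3BC_0/\delta$.
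\end{proof}

\begin{theorem}\label{suff}
Suppose that \eqref{C}, \eqref{D} and \eqref{M} hold for some $\nu\in\R$. Then every trajectory of \eqref{GTRD} converges strongly to the minimum-norm saddle point. Moreover, for every $(x^*,y^*)\in\Omega$,
\begin{gather*}
\cL(x(t),y^*)-\cL(x^*,y(t))=o\Big(\epsilon(t)+\frac{1+t\alpha(t)}{t^2\beta(t)}\Big),\\
\|\dot x(t)\|^2+\|\dot y(t)\|^2=o\Big(\beta(t)\epsilon(t)+\frac{1+t\alpha(t)}{t^2}\Big).
\end{gather*}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{Vlow} does not depend on $\eta$. By Lemma~\ref{scalar}, it is therefore $o(m)$.

The coefficient $\frac c2+n-1$ is eventually at least a fixed positive multiple of $m$. For $\kappa\le0$ this follows from $m\to+\infty$, and for $\kappa>0$ from $n\ge1+\kappa/2$. Hence $N_p\to0$. We also get $\Delta_p=o(m/b)$ and
\[
\|z'\|\le\|z+z'-p\|+\|z-p\|=o(\sqrt m).
\]
Since $z'=\theta t\dot z$ and $m$ is comparable to $\mu(t)$, these are the stated estimates.
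\end{proof}

\begin{remark}\label{late}
It suffices that \eqref{C} hold for large $t$, because \eqref{D} and \eqref{M} persist when $t_0$ is increased.
\end{remark}

\section{Necessity of the Conditions}\label{sec4}

We examine in turn the failure of \eqref{D} and of \eqref{M}, and then state the exact criterion.

\subsection{Case of Integrable Regularization}

\begin{proposition}\label{necD}
Suppose that \eqref{C} holds with $\nu\ge0$ and that \eqref{D} fails. If $\nabla f$ and $\nabla g$ are Lipschitz continuous and $\Omega$ is not a singleton, then some trajectory stays at a positive distance from $p$ for all large times.
\end{proposition}

\begin{proof}
Take $q\in\Omega\setminus\{p\}$. Since $c$ is integrable, there is $s_1$ with
\[
R^2:=\|q\|^2\Big(c(s_1)+\int_{s_1}^\infty c\Big)<\|p-q\|^2 .
\]
Consider the trajectory with $z(s_1)=q$ and $z'(s_1)=0$, and let $\ell=0$. The function
\[
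G:=E_q+\tfrac c2\|q\|^2=b\Delta_q+\tfrac c2\|z\|^2+W_q
\]
satisfies $G'\le\frac c2\|q\|^2$ by Lemma~\ref{energy} and \eqref{Cs}. Hence $\|z+z'-q\|^2\le2G\le R^2$ on $[s_1,+\infty)$. Since $z(s)-q=\int_{s_1}^se^{u-s}(z+z'-q)(u)\dd u$, we get $\|z(s)-q\|\le R<\|p-q\|$.
\end{proof}

\subsection{Case of Rapidly Decreasing Regularization}

For the rest of this section we assume that, for all $t\ge t_0$,
\begin{equation}\label{model}
\begin{gathered}
\beta(t)=t^\gamma\ \text{ with }\gamma>-2,\qquad\sup_{\tau\ge t_0}\tau\alpha(\tau)<+\infty,\\
\theta\big(2t\alpha(t)+\gamma\big)\ge3,\qquad\alpha(t)+t\dot\alpha(t)\le t\beta(t)\epsilon(t).
\end{gathered}
\end{equation}
For $\alpha(t)=\alpha/t$, the only restriction on the damping is $\theta(2\alpha+\gamma)\ge3$.

Under \eqref{model}, condition \eqref{C} holds with $\nu:=1/\theta-2-\gamma$, and we fix this value. Then $\kappa<1$, $b=b(0)e^{(1-\kappa)s}$, and $a$ is bounded. Condition \eqref{M} reduces to
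\begin{equation}\label{Mm}\tag{$\mathcal M$}
t^{-1/\theta}\int_{t_0}^t\tau^{1/\theta-1}\epsilon(\tau)\dd\tau=\cO\big(\epsilon(t)+t^{-\gamma-2}\big).
\end{equation}
In the time $s$, put
\[
\omega:=\epsilon+\frac1b=\frac{1+c}{b},\qquad
\Pi(s_1,s):=\int_{s_1}^se^{u-s}\Big(\epsilon(u)+\frac{k}{b(u)}\Big)\dd u .
\]
The function $\omega$ decreases to $0$, and \eqref{Mm} reads $\int_0^se^{u-s}\epsilon(u)\dd u=\cO(\omega(s))$.

Let $\phi(v):=\int_0^v\min\{1,\max\{u,0\}\}\dd u$. This function is convex and nonnegative, $\phi'$ is $1$-Lipschitz, and $\phi'=1$ on $[1,+\infty)$. We consider the following problems on $\R^2\times\R$:
\begin{equation}\label{family}
f(x_1,x_2)=-\sigma x_1+\sum_j\delta_j\lambda_j\,\phi\Big(\frac{\sigma x_1}{\lambda_j}-x_2\Big),\qquad Kx=\sigma x_1,\qquad g=0 .
\end{equation}
Here $\sigma,\delta_j,\lambda_j>0$, the sum is finite or countable, $\sum_j\delta_j\le\frac12$, and $(\lambda_j)$ is bounded. The series of gradients converges uniformly. So $f$ is convex and $\nabla f$ is bounded and uniformly continuous. The point $x=0$, $y=1$ is a saddle point.

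The next lemma shows that the constraint violation $\sigma x_1$ is at least of the order of the past average $\Pi$. When this average is much larger than $\omega$, the violation pushes $x_2$ harder than the Tikhonov term can resist.

\begin{lemma}\label{escape}
For each $R\ge1$ there is $L\ge1$, depending only on $R$ and the coefficients, with the following property. Suppose that $L\le s_1\le s_2$ and that, for some $j$,
\begin{equation}\label{three}
\sigma\ge L\,\omega(s_1-L),\qquad\delta_j\lambda_j\ge L\,\omega(s_2),\qquad\Pi(s_1,s_2)\ge L\lambda_j .
\end{equation}
Then every solution of \eqref{sys} for the problem \eqref{family} with $z(0)=z'(0)=0$ satisfies $\sup_s\|z(s)\|>R$.
\end{lemma}

\begin{proof}
Suppose that $\|z\|\le R$ on $[0,+\infty)$, and put $\xi:=\sigma x_1$. The letter $C$ denotes constants that depend only on $R$ and the coefficients, and not on $L$ or on the parameters in \eqref{family}.

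\textbf{Step 1: the energy centered at the origin.}
Use Lemma~\ref{energy} with $q=0$ and $\ell=-\kappa$. Here $h_0=N_0\ge0$ and $b'=(1-\kappa)b$, so \eqref{Cs} and \eqref{WE} give
\[
E_0'+\kappa E_0\le-(c-a')N_0+\kappa(1+a-\kappa)N_0 .
\]
Put $\varpi:=c-a'+kn\ge0$. The right-hand side equals $-\varpi N_0$ if $\kappa\le0$, and is at most $-\varpi N_0+C$ if $\kappa>0$. Moreover, $E_0(0)=0$. Since $\Delta_0=f(x)\ge-\xi$, we also have $E_0\ge-b\xi+\frac14\|z'\|^2-C$. In both cases, integration yields
\begin{equation}\label{lag}
b(s)\xi(s)+C\ge\tfrac14\|z'(s)\|^2+\int_0^se^{-\kappa(s-u)}\varpi N_0\dd u .
\end{equation}

\textbf{Step 2: the multiplier stays away from zero.}
Let $s\ge s_1-L$. By \eqref{three}, $b\sigma\ge L(1+c)$. By \eqref{lag}, $\|z'\|^2\le Cb\sigma$. Hence $\tilde y:=y+x_1'/(b\sigma)$ satisfies $|\tilde y-y|\le CL^{-1/2}$. The equation for $x_1$ and the bound $\partial_1f\le-\sigma/2$ give
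\[
\tilde y'+\tilde y=-\frac{\partial_1f(x)}{\sigma}-\frac{(1+a-\kappa)x_1'+cx_1}{b\sigma}\ge\frac12-CL^{-1/2}.
\]
Integrating from $s_1-L$, we find $y(s)\ge\frac12-CL^{-1/2}-Ce^{-L}$ for $s\ge s_1$. If $L$ is large, then $y\ge\frac14$ and $N_0\ge\frac1{32}$ on $[s_1,+\infty)$.

\textbf{Step 3: a lower bound for $\xi$.}
Recall that $a+k\ge0$ and $k+\kappa\ge0$. Integration by parts gives
\begin{align*}
\int_{s_1}^se^{-\kappa(s-u)}\varpi\dd u
&\ge-\big(a(s)+k\big)+\int_{s_1}^se^{-\kappa(s-u)}\big(c+k+(k+\kappa)(a+k)\big)\dd u\\
&\ge-C+b(s)\,\Pi(s_1,s).
\end{align*}
With \eqref{lag} and Step 2, this gives $\xi(s)\ge\frac1{32}\Pi(s_1,s)-C\omega(s)$ for $s\ge s_1$. For $s\in[s_2,s_2+1]$, we have $\Pi(s_1,s)\ge\Pi(s_1,s_2)/e$ and $\omega(s)\le\lambda_j$. Thus, if $L$ is large,
\[
\xi\ge\Big(\frac{L}{32e}-C\Big)\lambda_j\ge(R+1)\lambda_j\qquad\text{on }[s_2,s_2+1].
\]

\textbf{Step 4: the contradiction.}
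On this interval $\xi/\lambda_j-x_2\ge1$, so the equation for $x_2$ gives
\[
x_2''+(1+a)x_2'+cx_2\ge b\,\delta_j\lambda_j .
\]
The function $x_2(s)-9R(s-s_2-\frac12)^2$ is at least $-R$ at the midpoint and less than $-R$ at both endpoints. At an interior maximum point we have $|x_2'|\le9R$ and $x_2''\le18R$, hence $b\delta_j\lambda_j\le C(1+c)$. Therefore $\delta_j\lambda_j\le C\omega(s_2)$, which contradicts \eqref{three} when $L>C$.
\end{proof}

\begin{proposition}\label{finite}
Suppose that \eqref{model} holds and \eqref{Mm} fails. Then there is a problem of the form \eqref{family} for which every trajectory starting at rest from the origin is unbounded.
\end{proposition}

\begin{proof}
For each integer $j\ge1$, the ratio $\Pi(j,s)/\omega(s)$ is unbounded on $[j,+\infty)$. Otherwise $e^{-s}=\cO(\omega(s))$, because $e^s\Pi(j,s)$ is positive and increasing for $s>j$. Then $\Pi(0,s)=\Pi(j,s)+\cO(e^{-s})=\cO(\omega(s))$, which implies \eqref{Mm}.

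Choose $u_j\ge j$ with $\Pi(j,u_j)\ge8^j\omega(u_j)$, and set
\[
\sigma=1,\qquad\delta_j=2^{-j-1},\qquad\lambda_j=4^j\omega(u_j).
\]
The sequence $(\lambda_j)$ is bounded because $\Pi$ is bounded. For any $L$, the inequalities \eqref{three} hold with $s_1=j$ and $s_2=u_j$ once $j$ is large. So Lemma~\ref{escape} applies for every $R$.
\end{proof}

To obtain a Lipschitz gradient, we need the failure of \eqref{Mm} to be visible on time windows of bounded length.

\begin{lemma}\label{window}
Suppose that \eqref{model} holds, that \eqref{Mm} fails, and that $\kappa\ne0$ or $\inf c>0$. For all $B,L\ge1$ there are $T,A>0$ and arbitrarily large $s$ such that
\[
\Pi(s-T,s)\ge B\,\omega(s),\qquad\omega(s-T-L)\le A\,\omega(s).
\]
\end{lemma}

\begin{proof}
If $\kappa<0$ or $\inf c>0$, then $\omega$ is at most a constant multiple of $\epsilon+k/b$. If $\kappa>0$, then $\int_0^se^{u-s}b(u)^{-1}\dd u\le\omega(s)/\kappa$. So, after enlarging $B$, we may replace the first inequality by
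\begin{equation}\label{psi}
\int_{s-T}^s\psi\ge B\psi(s),\qquad\psi(s):=e^s\omega(s).
\end{equation}
Let $\vartheta(s):=\omega(s-1)/\omega(s)$.

\textbf{Case 1: $\vartheta$ is bounded.}
The second inequality then holds for any $T$, with a suitable $A$. Take $h=B\log(4B)$ and $T=h+1$, and suppose that \eqref{psi} fails for all large $s$. For large $s$, the function $I(u):=\int_{s-1}^u\psi$ satisfies $I\le BI'$ on $[s,s+h]$, and $I(s)\ge\psi(s)/2$. Hence
\[
B\psi(s+h)\ge I(s+h)\ge e^{h/B}I(s)\ge2B\psi(s).
\]
In particular $\psi\to+\infty$. Moreover, $\psi\le e^h\psi(s-ih)$ on $[s-ih,s-(i-1)h]$. Summing a geometric series gives $\int_0^s\psi=\cO(\psi(s))$. This implies \eqref{Mm}, a contradiction.

\textbf{Case 2: $\vartheta$ is unbounded.}
Take $T=2$, an integer $N\ge L+2$, and $A_1:=2e^{(1-\kappa)N}$. There are arbitrarily large $u$ with $\omega(u-N)\le A_1\omega(u)$. Otherwise $b\omega$ would tend to $0$ along an arithmetic progression, whereas $b\omega\ge1$. For such $u$ we have $\vartheta\le A_1$ on $[u-N+1,u]$. Let $s>u$ be the first time at which $\vartheta$ equals $A_2:=A_1+e^2B$. Then $\omega(s-N)\le A_2^N\omega(s)$, and
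\[
\int_{s-2}^{s-1}\psi\ge e^{s-2}\omega(s-1)=e^{-2}A_2\psi(s)\ge B\psi(s).\qedhere
\]
\end{proof}

\begin{proposition}\label{lipschitz}
Suppose that \eqref{model} holds and \eqref{Mm} fails. Suppose also that $\theta(\gamma+2)\ne1$ or $\inf_{t\ge t_0}t^{\gamma+2}\epsilon(t)>0$. Then there is a problem on $\ell^2\times\ell^2$, with $g=0$ and with $\nabla f$ $1$-Lipschitz, whose trajectory starting at rest from the origin is unbounded.
\end{proposition}

\begin{proof}
Fix $i\ge1$, and let $L$ be given by Lemma~\ref{escape} for $R=4^i$. Take $T$, $A$ and $s$ from Lemma~\ref{window} with $B=2L^2$. Use \eqref{family} with a single term and
\[
\delta_1=\tfrac12,\qquad\lambda_1=2L\omega(s),\qquad\sigma=\sqrt{\lambda_1}.
\]
If $s$ is large, then $s-T\ge L$, $\lambda_1\le1$ and $\sigma\ge LA\omega(s)$. So \eqref{three} holds with $s_1=s-T$ and $s_2=s$. Denote the resulting data by $f_i,K_i$, and the trajectory starting at rest from the origin by $z_i$. Then
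\[
\sup_s\|z_i(s)\|>4^i,\qquad f_i(0)=0,\qquad\|\nabla f_i(0)\|=\|K_i\|\le1,
\]
and $\nabla f_i$ has Lipschitz constant at most $\frac12(\sigma^2/\lambda_1+\lambda_1)\le1$.

We now take a direct sum. On $\mathcal X=\ell^2(\mathbb N;\R^2)$ and $\mathcal Y=\ell^2$, define
\[
f(x):=\sum_{i\ge1}4^{-i}f_i(2^ix^{(i)}),\qquad Kx:=(K_ix^{(i)})_i,\qquad g:=0 .
\]
The $i$th term of $f$ is bounded in absolute value by $2^{-i}\|x^{(i)}\|+\frac12\|x^{(i)}\|^2$. Thus $f$ is finite and convex, with the $1$-Lipschitz gradient $(2^{-i}\nabla f_i(2^ix^{(i)}))_i$. The point $x=0$, $y=(2^{-i})_i$ is a saddle point.

By Gr\"onwall's inequality, $z_i$, $z_i'$ and $z_i''$ are bounded on compact intervals, uniformly in $i$. Hence $z:=(2^{-i}z_i)_i$ is a $\mathcal C^2$ curve in $\mathcal X\times\mathcal Y$. It solves \eqref{sys} with zero Cauchy data, and $\sup_s\|z(s)\|\ge2^i$ for every $i$.
\end{proof}

\subsection{The Exact Criterion}

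\begin{theorem}\label{exact}
Suppose that \eqref{model} holds. Then the following statements are equivalent.
\begin{itemize}
\item[(1)] The coefficients have the selection property.
\item[(2)] For every problem on $\R^2\times\R$ with $g=0$ and with $\nabla f$ bounded and uniformly continuous, every trajectory converges to $p$.
\item[(3)] $\displaystyle\int_{t_0}^{+\infty}t^{\gamma+1}\epsilon(t)\dd t=+\infty$ and $\displaystyle t^{-1/\theta}\int_{t_0}^t\tau^{1/\theta-1}\epsilon(\tau)\dd\tau=\cO\big(\epsilon(t)+t^{-\gamma-2}\big)$.
\end{itemize}
If $\theta(\gamma+2)\ne1$ or $\inf_{t\ge t_0}t^{\gamma+2}\epsilon(t)>0$, they are also equivalent to the following one.
\begin{itemize}
\item[(4)] For every problem with Lipschitz continuous gradients, every trajectory converges strongly to $p$.
\end{itemize}
When (3) holds, the primal-dual gap is $o(\epsilon(t)+t^{-\gamma-2})$ along every trajectory.
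\end{theorem}

\begin{proof}
Theorem~\ref{suff} shows that (3) implies (1) and gives the rate. Clearly (1) implies (2) and (4).

Conversely, assume (2), or assume (4) and the additional hypothesis. Then \eqref{Mm} holds by Proposition~\ref{finite} or Proposition~\ref{lipschitz}, respectively. If $\nu\ge0$, Proposition~\ref{necD} applied to $f=0$, $g=0$, $K=0$ on $\R^2\times\R$ gives \eqref{D}. If $\nu<0$, then $J\to+\infty$, while \eqref{Mm} says that $J=\cO(1+c)$. So $c\to+\infty$, and \eqref{D} holds again.
\end{proof}

\section{Particular Cases}\label{sec5}

We first take general coefficients for which the first two compatibility inequalities of \cite{ZZ} hold with a uniform margin.

\begin{corollary}\label{interior}
Suppose that \eqref{C} holds with some $\nu>0$, and that each of the functions $t\alpha(t)$ and $t^2\beta(t)\epsilon(t)$ is bounded or eventually nondecreasing. Then the selection property holds if and only if $\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\dd t=+\infty$.
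\end{corollary}

\begin{proof}
We have $n^*=\cO(n)$ and $J(s)\le\kappa^{-1}\max_{[0,s]}c=\cO(1+c(s))$. So \eqref{M} holds, and Theorem~\ref{suff} and Proposition~\ref{necD} apply.
\end{proof}

\begin{corollary}\label{powers}
Let $\beta(t)=t^\gamma$ and $\epsilon(t)=\epsilon_0/t^r$, where $\gamma>-2$ and $\epsilon_0,r>0$.
\begin{itemize}
\item[(1)] Let $\alpha(t)=\alpha/t$ with $\theta(\alpha-1)>1$ and $\theta(\gamma+2)<1$. The selection property holds if and only if $r\le\gamma+2$.
\item[(2)] Let $\alpha(t)=\alpha/t$ with $\theta(2\alpha+\gamma)\ge3$ and $\theta(\gamma+2)\ge1$. The selection property holds if and only if $r<1/\theta$.
\item[(3)] Let $\alpha(t)=\alpha/t^d$ with $0\le d<1$, and let $\theta(\gamma+2)\le1$. The selection property holds if $r<\gamma+d+1$, and also if $r=\gamma+d+1$ and $\epsilon_0\ge\alpha(1-d)$.
\end{itemize}
In each of these cases of selection, the gap is $o(t^{-r})$ and the velocity is $o(t^{(\gamma-r)/2})$.
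\end{corollary}

\begin{proof}
Statement (1) follows from Corollary~\ref{interior}.

For (2) we use Theorem~\ref{exact}. If $r<1/\theta$, then \eqref{D} and \eqref{Mm} hold. If $r=1/\theta$, the left-hand side of \eqref{Mm} has order $t^{-1/\theta}\log t$, so \eqref{Mm} fails. If $r>1/\theta$, it has order $t^{-1/\theta}$. Then \eqref{Mm} fails when $\gamma+2>1/\theta$, and \eqref{D} fails when $\gamma+2=1/\theta$.

In (3), condition $(\mathcal C_0)$ holds for large $t$. The function $t^2\beta\epsilon$ is a multiple of a positive power of $t$, and $t\alpha(t)$ is increasing and is $\cO(t^2\beta\epsilon)$. So \eqref{D} and $(\mathcal M_0)$ hold, and Remark~\ref{late} applies.

In all cases of selection $\mu(t)=\cO(t^2\beta\epsilon)$, and Theorem~\ref{suff} gives the rates.
\end{proof}

\begin{remark}
Take $\alpha(t)=\alpha/t$, $\beta\equiv1$ and $\epsilon(t)=\epsilon_0/t^2$. For $\alpha>3$ and $1/(\alpha-1)<\theta<1/2$, we obtain selection with gap $o(t^{-2})$ and velocity $o(t^{-1})$, without the derivatives of $\nabla f$ and $\nabla g$ that appear in the system of \cite{LX2}. For $\theta=1/2$ and any $\alpha\ge3$, Propositions~\ref{finite} and \ref{lipschitz} give unbounded trajectories.

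Statement (3) covers all parameters of \cite[Corollary 3.1]{ZZ}. There the gap is shown to be $o(t^{-\gamma})$, with $\gamma<r$, and convergence of the trajectory is not asserted.
\end{remark}

Finally, we compare Theorem~\ref{suff} with the coefficient test of \cite[Proposition 4.2]{ZZ}. The hypotheses of that test include $(\mathcal C_0)$ with a strict third inequality. Dropping nonnegative terms from its integral condition $(\mathcal N_2)$ gives
\begin{equation}\label{N2}
\int_{t_0}^t\Big(\frac{\dot\epsilon}{\epsilon}\Big)^2\frac{\tau^4\beta^2}{\tau\beta\epsilon-\alpha-\tau\dot\alpha}\dd\tau=o\big(t^2\beta(t)\epsilon(t)\big).
\end{equation}

\begin{proposition}\label{compare}
Let $\beta(t)=t^\gamma$ with $\gamma>-2$. Suppose that $(\mathcal C_0)$ holds with a strict third inequality and that \eqref{N2} holds. Then \eqref{D} and $(\mathcal M_0)$ hold. Moreover, $\epsilon(e^\theta t)/\epsilon(t)\to1$, so $\epsilon$ is not of the form $\epsilon_0/t^r$.
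\end{proposition}

\begin{proof}
In the time $s$, \eqref{N2} reads $\int_0^s(\epsilon'/\epsilon)^2b^2/(c-a')=o(c(s))$. Since $a\ge0$ and $b$ is a growing exponential, $\int_0^s(c-a')\le a(0)+\int_0^sc=\cO(b(s))$. The Cauchy--Schwarz inequality gives
\[
\Big(\log\frac{\epsilon(s-1)}{\epsilon(s)}\Big)^2
\le\int_{s-1}^s\Big(\frac{\epsilon'}{\epsilon}\Big)^2\frac{b^2}{c-a'}\ \int_{s-1}^s\frac{c-a'}{b^2}
=o\Big(\frac{c(s)}{b(s)}\Big)\longrightarrow0 .
\]
This proves the last assertion, and shows that $c(s-1)/c(s)\to e^{-\theta(\gamma+2)}<1$. Hence $c\to+\infty$. Summing a geometric series as in Lemma~\ref{window} gives $\int_0^sc=\cO(c(s))$. Since $n^*(s)\le n(0)+\int_0^sc$, conditions \eqref{D} and $(\mathcal M_0)$ follow.
\end{proof}

Thus, for power time scaling, Theorem~\ref{suff} strictly contains that test. The path-motion condition of \cite[Theorem 4.1]{ZZ} depends on the individual problem. It can hold for special problems, such as those with $p=0$, even when the coefficients lack the selection property.

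\section{Conclusion}\label{sec6}

Minimum-norm selection for \eqref{GTRD} follows from explicit conditions on the coefficients, with no information on the regularized saddle path. Under \eqref{model}, two conditions decide the question. The weighted regularization $t\beta(t)\epsilon(t)$ must be nonintegrable, and the average of $\epsilon$ with weight $\tau^{1/\theta-1}$ must be $\cO(\epsilon(t)+t^{-\gamma-2})$.

Two limits of the necessity result should be noted. Outside \eqref{model}, and in particular when $\theta(2t\alpha(t)+\gamma)<3$, we have an equivalence only in the setting of Corollary~\ref{interior}. Also, our counterexamples either are finite-dimensional with a uniformly continuous gradient, or are infinite-dimensional with a Lipschitz gradient. We do not claim that \eqref{Mm} is necessary for the smaller class of finite-dimensional problems with Lipschitz gradients.

\begin{thebibliography}{99}

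\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17(153) (2016), 1--43.

\bibitem{AC} H. Attouch, M.-O. Czarnecki, Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria. J. Differential Equations 179 (2002), 278--310.

\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. 457 (2018), 1065--1094.

\bibitem{La} S. C. L\'aszl\'o, On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping. J. Differential Equations 362 (2023), 355--381.

\bibitem{LHX} H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930 (2026).

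\bibitem{ZHF} T.-T. Zhu, R. Hu, Y.-P. Fang, Fast convergence rates and trajectory convergence of a Tikhonov regularized inertial primal-dual dynamical system with time scaling and vanishing damping. arXiv:2404.14853 (2024).

\bibitem{LX1} H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420 (2026).

\bibitem{ZZ} B. Zhang, X. Zhang, Tikhonov-regularized second-order primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2601.23120 (2026).

\bibitem{ZDC} X. Zeng, L. Dou, J. Chen, Accelerated first-order continuous-time algorithm for solving convex-concave bilinear saddle point problem. IFAC-PapersOnLine 53 (2020), 7362--7367.

\bibitem{HHF} X. He, R. Hu, Y.-P. Fang, A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem. Appl. Math. Optim. 89 (2024), article 30.

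\bibitem{HF} X. He, Y.-P. Fang, Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724 (2026).

\bibitem{SHL1} X. Sun, L. He, X.-J. Long, Tikhonov regularized inertial primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2409.05301 (2024).

\bibitem{SHL2} X. Sun, L. He, X.-J. Long, Inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization for convex-concave bilinear saddle point problems. arXiv:2412.05931 (2024).

\bibitem{ZZ2} B. Zhang, X. Zhang, Convergence analysis of Hessian-damped Tikhonov regularized dynamics with oscillation control for convex-concave bilinear saddle point problems. arXiv:2605.12223 (2026).

\bibitem{LX2} H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133 (2026).

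\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differential Equations 245 (2008), 3753--3763.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, 2017.

\end{thebibliography}

\end{document}
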